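\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sym}{sym}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Midpoint Relaxation and Exact Alignment at Global Minima of the CLIP Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The CLIP loss assigns two unit vectors in $\mathbb R^d$ to each of $n$ image--text pairs. We study whether the two vectors coincide at a global minimum when the inverse temperature $\beta$ is fixed and the embeddings are free. For finite $n$ this was known when $n\le d+1$. We prove it at every temperature when $n\le2^d/(5d)$, and for every $n$ when $\beta\le\frac65(d-1)$. The second condition holds for CLIP's temperature cap in every dimension $d\ge85$. The proof uses convexity and transpose symmetry to replace each pair by its midpoint and one scalar gap. Relocating a single pair bounds the imbalance of the softmax matrix, and a maximum principle then eliminates the gaps. We also determine the minimizers at every temperature when $n=2d$, where they are aligned cross-polytopes, and when $d=2$, where they are aligned regular polygons. Exact alignment remains undecided only when both $\beta>\frac65(d-1)$ and $n>2^d/(5d)$. There we bound the loss that unequal embeddings can save.
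\end{abstract}

\section{Introduction}
Contrastive pretraining represents an image and its caption by the outputs of two separate encoders. Let the unit vectors $u_i,v_i\in\mathbb R^d$ be the outputs for pair $i$, and collect them as the rows of $U,V\in\mathbb R^{n\times d}$. Up to a factor $n$, the CLIP objective~\cite{clip} is $L(U,V)=f(UV^\top)$, where
\begin{equation}
\label{eq:loss}
f(Z)=\frac12\sum_{i=1}^n\Big[\log\sum_{j=1}^n e^{\beta(Z_{ij}-Z_{ii})}
+\log\sum_{j=1}^n e^{\beta(Z_{ji}-Z_{ii})}\Big].
\end{equation}
We treat the embeddings as free variables, the usual model for sufficiently expressive encoders. A configuration is \emph{aligned} if $U=V$.

Trained models are not aligned: image and text embeddings occupy separate regions of the sphere~\cite{liang}. This modality gap raises two questions. Can the loss itself prefer $U\ne V$ on perfectly matched data? If it cannot, which aligned configuration does it select?

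For $n\le d+1$ the minimizer is an aligned regular simplex~\cite{lu,cho}. Cho et al.~\cite{cho} treat $n=2d$ under the assumption that the configuration is aligned and antipodal, and leave the unrestricted problem for $n>d+1$ open. Bangachev et al.~\cite{bangachev} point out that earlier theory misses the range $d\ll n\ll2^d$ used in practice. The simplex proof obtains alignment by finding the minimizer explicitly, which is not feasible throughout that range.

Theorem~\ref{thm:main} answers the first question in this range without finding the minimizer. Its starting point is Hu's analysis of factor agreement for transpose-symmetric convex losses~\cite{hu}. In midpoint and difference coordinates, the skew part of $UV^\top$ can only increase the loss. The difference enters the symmetric part as a negative Gram matrix, and one scalar per pair suffices to bound its effect.

The remaining obstacle is that a softmax matrix need not be doubly stochastic. A pair that receives much weight as a negative example can lower the loss by separating its two embeddings. Lemma~\ref{lem:move} bounds this imbalance by an absolute constant at the pairs we need to test. Sections~\ref{sec:high} and~\ref{sec:low} combine that bound with the optimality conditions at one pair.

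Theorem~\ref{thm:sharp} answers the second question whenever a sharp spherical configuration of size $n$ exists. In particular it removes both assumptions from the cross-polytope result of~\cite{cho}.

\section{Related Work}
\paragraph{Agreement of two factors.}
Hu~\cite{hu} studies $f(XY^\top)+\frac\gamma2\|X-Y\|_F^2$ with a shared convex regularizer. At a critical point, $2\gamma>\lambda_{\max}(\sym\nabla f)$ forces $X=Y$, and curvature between the product and its transpose can lower this threshold. We take from that work the use of transpose symmetry and the expansion of the product about the midpoint. The displayed spectral test does not decide our problem. Over a product of unit balls, \eqref{eq:loss} has $\gamma=0$, and the entries of $\nabla f$ sum to zero, so $\lambda_{\max}(\sym\nabla f)\ge0$.

\paragraph{Minimizers of contrastive and softmax losses.}
Wang and Isola~\cite{wang} relate a shared encoder to alignment and uniformity as the number of negatives tends to infinity. For the one-directional loss, Jiang et al.~\cite{jiang} study agreement of features and classifiers in the zero-temperature limit and prove it for $d=2$ and $n\le d+1$. Alcala et al.~\cite{alcala} extend this to $d+2\le n\le2d$. Bangachev et al.~\cite{bangachev} allow $\beta$ to diverge, in which case many unaligned configurations approach zero loss. Our statements concern finite $n$ and finite $\beta$.

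\paragraph{Sources of the modality gap.}
Cai et al.~\cite{cai} attribute a gap to heterogeneous conditional laws in a large-batch limit. Chowers et al.~\cite{chowers} regard the global minimum as aligned and study why gradient descent ends elsewhere. We know of no earlier proof of that premise for general finite $n>d+1$. For the sigmoid loss with a fixed bias, Lee et al.~\cite{lee} show that a gap can be optimal. Their model gives the two modalities opposite constant values in one extra coordinate. Our relaxation has the same form, with a separate value for each pair.

\paragraph{Energy minimization on spheres.}
Deleting or relocating one point is a standard way to estimate energy minimizers~\cite{bhs}. Summing second variations over tangent directions is familiar from low-rank semidefinite programming~\cite{mei}. Section~\ref{sec:sharp} uses the interpolating polynomials of Cohn and Kumar~\cite{ck}. It also uses the sum-and-difference identity that underlies Minty's parametrization of monotone sets~\cite{minty}.

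\section{Model and Exact Alignment}
Throughout, $d\ge2$ and $\beta>0$. For $w$ uniform on $\mathbb S^{d-1}$ and a fixed unit vector $e$, put
\[
\theta=\frac{\beta}{d-1},\qquad \kappa=\kappa(\beta)=\E\,e^{\beta(\ip we-1)}.
\]
Write $\Lambda_n=\min_W L(W,W)$ for the optimal aligned value with $n$ pairs, and $\sym Z=(Z+Z^\top)/2$.

\begin{theorem}[Alignment at every global minimum]
\label{thm:main}
Let $n\ge2$. Every global minimizer of $L$ over unit vectors has $U=V$ under any one of the following conditions.
\begin{enumerate}
\item[(i)] $\beta\le\frac65(d-1)$, with $n$ arbitrary.
\item[(ii)] $2n\kappa\max\{\beta,4\}\le1$.
\item[(iii)] $n\le2^d/(5d)$, with $\beta$ arbitrary.
\end{enumerate}
\end{theorem}

CLIP learns $\beta$ subject to $\beta\le100$~\cite{clip}. Condition (i) covers this entire interval once $d\ge85$, so it also applies to joint minimization over the embeddings and the capped temperature.

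\subsection{Reduction to a midpoint and a scalar gap}
Let $\mathcal H=\{(m,b)\in\mathbb R^d\times[0,1]:\|m\|^2+b^2=1\}$ be the closed upper hemisphere. For points $x_i=(m_i,b_i)\in\mathcal H$ define
\begin{equation}
\label{eq:relaxed}
S_{ij}=\ip{m_i}{m_j}-b_ib_j,\qquad \Psi_n(x)=f(S).
\end{equation}
We call $b_i$ the gap of pair $i$. Both $L$ and $\Psi_n$ attain their minima by compactness.

\begin{lemma}[Midpoint relaxation]
\label{lem:relax}
One has $\min\Psi_n\le\min L\le\Lambda_n$. If every global minimizer of $\Psi_n$ has all gaps zero, then these three values are equal and every global minimizer of $L$ is aligned.
\end{lemma}
\begin{proof}
Given $U,V$, set $m_i=(u_i+v_i)/2$, $\delta_i=(u_i-v_i)/2$ and $b_i=\|\delta_i\|$. Then $x_i=(m_i,b_i)\in\mathcal H$, and
\[
\sym(UV^\top)_{ij}=\ip{m_i}{m_j}-\ip{\delta_i}{\delta_j}\ge S_{ij},
\]
with equality on the diagonal. The function $f$ is convex, satisfies $f(Z^\top)=f(Z)$, and increases in each off-diagonal entry. Hence
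\begin{equation}
\label{eq:chain}
L(U,V)\ge f(\sym(UV^\top))\ge\Psi_n(x).
\end{equation}
When all gaps vanish, $\Psi_n$ equals the loss of an aligned configuration. The hypothesis therefore gives $\min\Psi_n=\Lambda_n$. For a minimizer $(U,V)$, \eqref{eq:chain} then shows that $x$ minimizes $\Psi_n$, so every $\delta_i$ is zero.
\end{proof}

\paragraph{Closing a gap can raise the loss.}
Take $\beta=6$ and orthonormal vectors $e_1,e_2,e_3$. Use $N$ copies of the pair $(\cos\phi)e_1\pm(\sin\phi)e_3$ and one aligned pair at $(e_1+\sqrt3e_2)/2$. As $N\to\infty$,
\[
L-(N+1)\log N\longrightarrow e^{3\cos\phi-6\cos2\phi}+3\cos\phi-6 .
\]
The limit is even in $\phi$ and has second derivative $21e^{-3}-3<0$ at zero. Thus, for small $\phi>0$ and large $N$, replacing every pair by its normalized midpoint increases $L$. Averaging alone therefore cannot prove Theorem~\ref{thm:main}.

\section{Optimality Conditions at One Pair}
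Fix a global minimizer $x$ of $\Psi_n$, with $n\ge2$. Put
\begin{equation}
\label{eq:softmax}
K_{ij}=e^{\beta S_{ij}},\qquad R_i=\sum_jK_{ij},\qquad P_{ij}=K_{ij}/R_i,\qquad \ell_i=-\log P_{ii}.
\end{equation}
Since $S$ is symmetric, $\Psi_n=\sum_i\ell_i$ and $P_{ji}=P_{ij}R_i/R_j$. Also $S_{ii}=1-2b_i^2$, so a larger gap gives a smaller $K_{ii}$.

For a selected index $i$, define
\[
s=\sum_{j\ne i}P_{ij}=1-e^{-\ell_i},\qquad t=\sum_{j\ne i}P_{ji},\qquad \rho=t/s .
\]
The ratio $\rho$ compares the weight that pair $i$ receives with the weight it gives to other pairs. It is a weighted average of the ratios $R_i/R_j$, and hence
\begin{equation}
\label{eq:rho-basic}
\rho\le R_i/\min_jR_j .
\end{equation}
Write $\E_j$ for the average over $j\ne i$ with probabilities $(P_{ij}+P_{ji})/(s+t)$.

\begin{lemma}[First and second variations at a positive gap]
\label{lem:local}
Suppose $b=b_i>0$. Put $a=\|m_i\|$ and $r=\E_jb_j/b$, and define $y$ by
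\begin{equation}
\label{eq:balance}
r+y=\frac4{1+\rho}.
\end{equation}
Then $\E_jm_j=y\,m_i$ and
\begin{equation}
\label{eq:second}
y\le\theta\,(1-a^2y^2-b^2r^2).
\end{equation}
\end{lemma}
\begin{proof}
Parametrize $x_i$ by $m_i$ in the open unit ball, with $b_i=(1-\|m_i\|^2)^{1/2}$. The gradient of $S_{ii}$ is $4m_i$. For $j\ne i$ the gradient of $S_{ij}$ is $m_j+(b_j/b)m_i$. Stationarity gives
\[
(s+t)(\E_jm_j+rm_i)-4s\,m_i=0,
\]
which is the first assertion.

Choose a unit vector $w$ with $m_i=aw$, arbitrarily if $a=0$. For a unit vector $e\perp w$, move the midpoint along $m_i+\sigma e$. At $\sigma=0$,
\[
S_{ii}'=0,\qquad S_{ii}''=4,\qquad S_{ij}'=\ip e{m_j},\qquad S_{ij}''=b_j/b\quad(j\ne i).
\]
The second derivative of a log-sum-exp is the softmax mean of the second derivatives plus the softmax variance of the first derivatives. Bounding the variance in each row by the second moment gives
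\[
0\le\Psi_n''\le\beta[(s+t)r-4s]+\beta^2(s+t)\,\E_j\ip e{m_j}^2 .
\]
Thus $y\le\beta\,\E_j\ip e{m_j}^2$. Summing over an orthonormal basis of $w^\perp$ yields
\[
(d-1)y\le\beta\,\E_j\big[1-b_j^2-\ip w{m_j}^2\big].
\]
Jensen's inequality gives $\E_jb_j^2\ge b^2r^2$ and $\E_j\ip w{m_j}^2\ge a^2y^2$, proving \eqref{eq:second}.
\end{proof}

Equation~\eqref{eq:balance} is impossible when $r$, $y$ and $\rho$ are all small. The second variation controls $y$, and the choice of $i$ will control $r$. To control $\rho$ we use a nonlocal move.

\begin{lemma}[Softmax imbalance at a global minimum]
\label{lem:move}
Let $k$ minimize $R_j$, let $b_i\ge b_k$, and put $q=R_i/R_k$. Then $\rho<9/5$ at the index $i$. If $q\ge2$, then $\rho<7/5$.
\end{lemma}
\begin{proof}
By \eqref{eq:rho-basic}, $\rho\le q$, which settles $i=k$. Otherwise replace $x_i$ by a copy of $x_k$, and put $p=P_{kk}$.

Rows $i$ and $k$ now both have diagonal entry $K_{kk}$ and sum $R_k-K_{ki}+K_{kk}$. Each has loss at most $\ell_k+\log(1+p)$. In any other row $j$ the loss changes by
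\[
\log(1+P_{jk}-P_{ji})\le P_{jk}-P_{ji}\le P_{kj}-P_{ji},
\]
because $R_j\ge R_k$. The sum of these bounds over $j\notin\{i,k\}$ is
\[
(1-p-P_{ki})-(t-P_{ki})=1-p-t .
\]
The total change is nonnegative by global optimality. Therefore
\[
\ell_i-\ell_k+t\le1-p+2\log(1+p).
\]
Since $K_{ii}\le K_{kk}$, we have $\ell_i-\ell_k\ge\log q$. This also gives $s=1-e^{-\ell_i}\ge1-p/q$. Substituting $t=\rho s$ yields
\begin{equation}
\label{eq:move}
\log q+\rho\,(1-p/q)\le1-p+2\log(1+p).
\end{equation}

As $q\ge\rho$, the left side is at least $\log\rho+\rho-p$. Hence $\rho+\log\rho\le1+2\log2$. The first claim follows from
\begin{equation}
\label{eq:number}
\tfrac45+\log\tfrac95>2\log2,
\end{equation}
which holds because $e^{4/5}>2.225>20/9$.

If $q\ge2$ and $\rho\ge7/5$, then \eqref{eq:move} implies
\[
\log2+\tfrac25\le2\log(1+p)-\tfrac3{10}p\le2\log2-\tfrac3{10},
\]
since the middle expression increases on $[0,1]$. This contradicts $\log2<7/10$.
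\end{proof}

\section{Alignment for Any Number of Pairs}
\label{sec:high}
We select the pair with the largest gap relative to a truncated power of its row sum. A neighbor $j$ with a large ratio $P_{ji}/P_{ij}$ then has a correspondingly smaller gap.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\theta\le6/5$, and suppose that a global minimizer of $\Psi_n$ has a positive gap. Let $k$ minimize $R_j$, set
\[
\omega_j=\min\{R_j,2R_k\}^{3/4},
\]
and choose $i$ to maximize $b_j/\omega_j$. Then $b_i>0$ and
\begin{equation}
\label{eq:maxprinciple}
b_j/b_i\le\omega_j/\omega_i\qquad\text{for every }j .
\end{equation}
In particular $b_k\le b_i$, so Lemmas~\ref{lem:local} and~\ref{lem:move} both apply. Put $q=R_i/R_k$.

\emph{Case 1: $y>2/3$.} The parenthesis in \eqref{eq:second} is then positive. Since $a^2+b^2=1$ and $r\ge0$,
\[
y\le\tfrac65\big(1-\min\{y,r\}^2\big).
\]
The minimum cannot equal $y$, because $\frac65(1-y^2)<\frac23$. Hence
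\[
r+y\le r+\tfrac65(1-r^2)\le\tfrac{169}{120}<\tfrac{10}7 .
\]
But $\rho<9/5$ gives $4/(1+\rho)>10/7$, contradicting \eqref{eq:balance}.

In the two remaining cases $y\le2/3$, so \eqref{eq:balance} implies
\begin{equation}
\label{eq:target}
4\le(1+\rho)(r+\tfrac23).
\end{equation}

\emph{Case 2: $y\le2/3$ and $q\ge2$.} Here $\omega_i$ is the largest weight, so $r\le1$ by \eqref{eq:maxprinciple}. Lemma~\ref{lem:move} gives $\rho<7/5$. The right side of \eqref{eq:target} is therefore less than $\frac{12}5\cdot\frac53=4$, a contradiction.

\emph{Case 3: $y\le2/3$ and $q<2$.} Put $\xi_j=R_i/R_j\in(0,2)$. Since $\omega_i=R_i^{3/4}$ and $R_k\le R_i$, \eqref{eq:maxprinciple} gives $b_j/b_i\le\min\{1/\xi_j,2\}^{3/4}$. Using $P_{ji}=\xi_jP_{ij}$, we obtain
\[
(1+\rho)(r+\tfrac23)=\sum_{j\ne i}\frac{P_{ij}}s(1+\xi_j)\Big(\frac{b_j}{b_i}+\frac23\Big)\le\sup_{0<\xi\le2}g(\xi),
\]
where $g(\xi)=(1+\xi)(\min\{1/\xi,2\}^{3/4}+\frac23)$. This function increases on $(0,\frac12]$. On $[\frac12,2]$ it is a positive combination of powers of $\xi$, hence convex in $\log\xi$. Its supremum is thus the larger of
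\[
g(\tfrac12)=\tfrac32\,2^{3/4}+1<4,\qquad g(2)=3\cdot2^{-3/4}+2<4,
\]
where we used $\frac32<2^{3/4}<2$. This again contradicts \eqref{eq:target}.

All gaps vanish at every minimizer of $\Psi_n$, and Lemma~\ref{lem:relax} completes the proof.
\end{proof}

\section{Alignment at Every Temperature}
\label{sec:low}
For large $\beta$ the second-variation bound becomes weak. We instead show that every pair has a small loss, which makes its similarity margin too large to be offset by imbalance. A bound on the average loss would not suffice, so we compare the optimal values for $n$ and $n-1$ pairs.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Condition (ii) is preserved when $n$ decreases. We prove by induction that $\min\Psi_n=\Lambda_n$, and that for $n\ge2$ every minimizer of $\Psi_n$ has all gaps zero. For $n=1$ both objectives vanish identically.

\emph{Loss of one pair.} Add a pair $(w,w)$, with $w$ uniform, to an optimal aligned configuration $w_1,\ldots,w_{n-1}$. The new row has loss at most $\sum_je^{\beta(\ip w{w_j}-1)}$. Each old row sum is at least $e^\beta$, so the loss of row $j$ rises by at most $e^{\beta(\ip w{w_j}-1)}$. Taking expectations gives $\Lambda_n\le\Lambda_{n-1}+2n\kappa$.

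Now let $x$ minimize $\Psi_n$. Deleting $x_i$ removes $\ell_i$ and lowers every other row loss. By the induction hypothesis,
\[
\Lambda_{n-1}+\ell_i\le\Psi_n(x)\le\Lambda_n .
\]
Consequently every index satisfies
\begin{equation}
\label{eq:small}
\ell_i\le2n\kappa\le\min\{1/\beta,1/4\}.
\end{equation}

\emph{The largest gap.} Suppose $b=b_i=\max_jb_j>0$, and put $\mu=\E_j(S_{ii}-S_{ij})$. For $j\ne i$,
\[
e^{-\beta(S_{ii}-S_{ij})}\le e^{\ell_i}-1\le e^{1/4}-1<e^{-1}.
\]
Hence $\mu>1/\beta$. In Lemma~\ref{lem:local} we have $r\le1$ and $\E_jS_{ij}=a^2y-b^2r$, so
\[
\mu=a^2(1-y)-b^2(1-r)\le a^2(1-y).
\]
Since $\mu>0$ and $a\le1$, this and \eqref{eq:balance} give
\[
\mu\le1-y\le2-\frac4{1+\rho}=\frac{2(\rho-1)}{\rho+1}.
\]
Thus $\rho>1$, and the last expression equals $2\tanh(\frac12\log\rho)\le\log\rho$. Finally $R_j\ge K_{jj}\ge K_{ii}$ for every $j$, so \eqref{eq:rho-basic} gives $\log\rho\le\ell_i$. We have shown $1/\beta<\mu\le\ell_i$, contrary to \eqref{eq:small}. All gaps therefore vanish, and Lemma~\ref{lem:relax} closes the induction.
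\end{proof}

It remains to check that conditions (i) and (ii) together cover every temperature when $n\le2^d/(5d)$.

\begin{lemma}[Decay of the spherical average]
\label{lem:kappa}
If $d\ge4$ and $\beta\ge\frac65(d-1)$, then $\beta\kappa(\beta)\le\frac65(d-1)2^{1-d}$.
\end{lemma}
\begin{proof}
Let $c\in[-1,1]$ have density proportional to $e^{\beta c}(1-c^2)^{(d-3)/2}$, and let $A$ be its mean. Then $(\log\kappa)'=A-1$. Integrating the derivative of $e^{\beta c}(1-c^2)^{(d-1)/2}$ over $[-1,1]$ gives
\[
(d-1)A=\beta\,\E(1-c^2)\le\beta(1-A^2).
\]
Thus $A\le\alpha$, where $\alpha=\alpha(\theta)\in[0,1)$ solves $\alpha=\theta(1-\alpha^2)$. This root increases with $\theta$ and equals $2/3$ at $\theta=6/5$.

The function $\theta(1-\alpha)-\frac12\log(1-\alpha^2)$ vanishes at $\theta=0$ and has derivative $1-\alpha$. Since $\kappa(0)=1$, at $\theta=6/5$ we obtain
\[
-\log\kappa\ge(d-1)\big(\tfrac25+\tfrac12\log\tfrac95\big)>(d-1)\log2
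\]
by \eqref{eq:number}. For $\theta\ge6/5$,
\[
\beta(1-A)\ge(d-1)\frac{\alpha}{1+\alpha}\ge\tfrac25(d-1)>1 .
\]
Hence $\beta\kappa(\beta)$ decreases on this range, proving the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The inequalities $2\le n\le2^d/(5d)$ force $d\ge6$. If (i) fails, then $\beta>6$, and Lemma~\ref{lem:kappa} gives
\[
2n\kappa\max\{\beta,4\}\le2\cdot\frac{2^d}{5d}\cdot\frac65(d-1)2^{1-d}<\frac{24}{25}.
\]
Thus (ii) holds.
\end{proof}

\section{Configurations That Attain the Minimum}
\label{sec:sharp}
A second use of the midpoint gives a lower bound valid for all $n$, $d$ and $\beta$. Put $\varphi(c)=e^{\beta(c-1)}$.

\begin{lemma}[A weighted energy bound]
\label{lem:energy}
For every $U,V$ there are unit vectors $w_i$ and numbers $z_i>0$ with
\begin{equation}
\label{eq:energy}
\sum_{i,j}z_iz_j\,\varphi(\ip{w_i}{w_j})\le n,\qquad
\prod_iz_i^2\ge e^{-L(U,V)} .
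\end{equation}
If the first inequality is an equality and the $w_i$ do not all coincide, then $u_i=v_i=w_i$ for every $i$.
\end{lemma}
\begin{proof}
Form $K,R_i,\ell_i$ as in \eqref{eq:softmax}, using $\sym(UV^\top)$ in place of $S$, and set $z_i=e^{-\ell_i/2}$. The second inequality follows from \eqref{eq:chain}. With $\Delta_{ij}=\ip{u_i-u_j}{v_i-v_j}$,
\begin{equation}
\label{eq:amgm}
\sum_{i,j}z_iz_je^{-\beta\Delta_{ij}/2}
=\sum_{i,j}\frac{K_{ij}}{\sqrt{R_iR_j}}
\le\frac12\sum_{i,j}K_{ij}\Big(\frac1{R_i}+\frac1{R_j}\Big)=n .
\end{equation}

Put $\tau_i=2\max\{0,-\ip{u_i}{v_i}\}$ and $\tilde v_i=v_i+\tau_iu_i$. This is a unit vector with $\ip{u_i}{\tilde v_i}\ge0$. Let $m_i$ and $\delta_i$ be the midpoint and half-difference of $u_i,\tilde v_i$. Their norms $a_i,b_i$ satisfy $a_i\ge b_i$ and $a_i^2+b_i^2=1$. Set $w_i=m_i/a_i$. Then
\begin{align*}
\Delta_{ij}+(\tau_i+\tau_j)(1-\ip{u_i}{u_j})
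&=\|m_i-m_j\|^2-\|\delta_i-\delta_j\|^2\\
&\le a_ia_j\|w_i-w_j\|^2+(a_i-a_j)^2-(b_i-b_j)^2\\
&\le a_ia_j\|w_i-w_j\|^2 .
\end{align*}
The last step uses $|a_i-a_j|(a_i+a_j)=|b_i-b_j|(b_i+b_j)$ and $a_i+a_j\ge b_i+b_j$. Hence $\Delta_{ij}\le\|w_i-w_j\|^2=2-2\ip{w_i}{w_j}$, and \eqref{eq:amgm} proves the first inequality.

Equality requires $\Delta_{ij}=\|w_i-w_j\|^2$ for all $i,j$. If each $i$ has an index $j$ with $w_j\ne w_i$, this forces every $a_i=1$, so $u_i=\tilde v_i=w_i$. The same pairs then give $\tau_i=0$.
\end{proof}

A finite subset of $\mathbb S^{d-1}$ is \emph{sharp} if exactly $m$ inner products occur between its distinct points and it is a spherical $(2m-1)$-design. Examples include regular polygons, cross-polytopes, the icosahedron, and the minimal vectors of the $E_8$ and Leech lattices.

We use the following result of Cohn and Kumar~\cite[Sections 4--6]{ck}, applied to the absolutely monotonic function $\varphi$. Let $W^*$ be sharp with $n$ points, and let $h$ be the polynomial of degree less than $2m$ that matches $\varphi$ and $\varphi'$ at its $m$ inner products. Then $h$ has nonnegative Gegenbauer coefficients, and its constant coefficient $h_0$ satisfies
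\[
n^2h_0-nh(1)=\sum_{i\ne j}\varphi(\ip{w_i^*}{w_j^*}).
\]
Since $\varphi^{(2m)}>0$, the Hermite remainder formula gives $h\le\varphi$ on $[-1,1]$, with equality only at those $m$ values.

\begin{theorem}[Exact minimizers at every temperature]
\label{thm:sharp}
Suppose $\mathbb S^{d-1}$ contains a sharp configuration $W^*$ with $n\ge2$ points. For every $\beta>0$, the pair $(W^*,W^*)$ minimizes $L$. Every minimizer is aligned, and its off-diagonal inner products are among those of $W^*$. In particular, the minimizers are exactly the aligned cross-polytopes when $n=2d$, and exactly the aligned regular $n$-gons when $d=2$.
\end{theorem}
\begin{proof}
Put $R^*=n^{-1}\sum_{i,j}\varphi(\ip{w_i^*}{w_j^*})=nh_0+1-h(1)$. Concavity of the logarithm gives $L(W^*,W^*)\le n\log R^*$.

For any $U,V$, take $w_i,z_i$ from Lemma~\ref{lem:energy}. Use $\varphi\ge h$ off the diagonal and positive definiteness of the Gegenbauer kernels. Since $h_0\ge0$ and $h(1)\le1$, the arithmetic--geometric mean inequality then gives
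\begin{align*}
n&\ge\sum_{i,j}z_iz_j\varphi(\ip{w_i}{w_j})
\ge h_0\Big(\sum_iz_i\Big)^2+(1-h(1))\sum_iz_i^2\\
&\ge nR^*\Big(\prod_iz_i^2\Big)^{1/n}\ge nR^*e^{-L(U,V)/n}.
\end{align*}
Thus $\min L=n\log R^*$, and $(W^*,W^*)$ attains it.

At a minimizer every step is an equality. The second step forces $\ip{w_i}{w_j}$ to be an interpolation node whenever $i\ne j$, so the $w_i$ are distinct. The equality case of Lemma~\ref{lem:energy} gives $u_i=v_i=w_i$. Finally, $2d$ unit vectors in $\mathbb R^d$ that are pairwise orthogonal or opposite form a cross-polytope. On the circle, $n$ distinct points whose angles differ by multiples of $2\pi/n$ form a regular polygon.
\end{proof}

\begin{corollary}[Value of separate embeddings]
\label{cor:value}
For all $n$, $d$ and $\beta$,
\[
\log(n\kappa)\le\frac{\min L}n\le\frac{\Lambda_n}n\le\log(1+n\kappa).
\]
Unequal embeddings therefore save at most $1/(n\kappa)$ per pair.
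\end{corollary}
\begin{proof}
The upper bound follows from independent uniform points and Jensen's inequality. The kernel $\varphi(\ip w{w'})$ is positive semidefinite and has mean $\kappa$ in each argument. Apply it to the signed measure that has mass $z_i$ at $w_i$ and a uniform part of total mass $-\sum_iz_i$. This gives $\sum_{i,j}z_iz_j\varphi(\ip{w_i}{w_j})\ge\kappa(\sum_iz_i)^2$. By \eqref{eq:energy} and the arithmetic--geometric mean inequality, $n\ge\kappa n^2e^{-L/n}$.
\end{proof}

\section{Discussion}
We have not proved alignment for every triple $(n,d,\beta)$. A counterexample would need $d\ge3$, $\beta>\frac65(d-1)$ and $n>2^d/(5d)$ simultaneously. For $d=512$ this means $\beta>613$ and more than $10^{150}$ pairs. Corollary~\ref{cor:value} bounds the optimal value there but does not give equality of the embeddings. The thresholds are sufficient conditions, and we do not claim that they are sharp. The first inequality in \eqref{eq:chain} discards the curvature between a product and its transpose. Retaining that term, as in~\cite{hu}, is a possible route to the remaining range.

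The results concern global minima of the full loss on equally weighted pairs with free embeddings. Lemma~\ref{lem:move} moves a pair to a distant location, so it gives no conclusion about local minima. It also uses one row sum per pair and does not directly cover the average of the loss over mini-batches.

\section{Conclusion}
On perfectly matched data, every global minimizer of the CLIP loss has identical image and text embeddings if $n\le2^d/(5d)$ or $\beta\le\frac65(d-1)$. In these ranges the problem with two embeddings per pair reduces exactly to the problem with one. A modality gap observed there must come from features outside this model, such as incomplete optimization, mini-batching, restricted encoders or imperfect pairing. When a sharp configuration exists, it attains the minimum at every temperature.

\end{document}
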